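\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}

\begin{document}
\title{Optimal Open-Loop Arrivals for Data Freshness under FCFS over the On-Off Gilbert-Elliott Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter determines which packet arrival pattern minimizes the average age of information (AoI) of a slotted first-come-first-served (FCFS) queue when the source observes neither the queue nor the channel. The channel is a Gilbert-Elliott (GE) channel that delivers in its good state and erases in its bad state. We prove that, at every rate $\lambda$ below capacity, it is optimal to generate the $n$th packet in slot $\lfloor n/\lambda\rfloor$. We derive the resulting AoI and an exact criterion for the optimal rate, which is unique. Over the symmetric GE channel, the optimal mean spacing is a continuous devil's staircase in the memory $\eta\in[0,1)$, in the following sense. Every rational spacing above its value at $\eta=0$ is optimal on a whole interval of $\eta$. The optimal spacing is irrational on an uncountable set of Hausdorff dimension zero, and there no repeating pattern is optimal.
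\end{abstract}

\section{Introduction}
Many sensors write status updates into a transmit buffer that they can neither inspect nor reorder. Such a sensor controls the age of information (AoI) at the receiver only through the times at which it generates packets. In \cite{kaul}, the arrival rate of a first-come-first-served (FCFS) queue was optimized for Poisson and periodic arrivals. Reference \cite{talak} proved that periodic arrivals are the best renewal arrivals of a given rate for an exponential server in continuous time. Optimal generation by a source that knows when the server is idle was studied in \cite{sun}.

Guan and Xu \cite{guan} considered a slotted link with memory, modelled by the Gilbert-Elliott (GE) channel. Under FCFS, they obtained the average AoI in closed form for Bernoulli arrivals and by a numerical algorithm for one arrival every $K$ slots. They observed that the periodic model performs better. Their comparison suggests asking which arrival pattern is the best of all, and how it depends on the channel memory. In slotted time, periodic arrivals cannot be the whole answer, since they exist only at the rates $1/K$.

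Several works treat related discrete effects in systems without an FCFS backlog. In \cite{najm}, the optimal age of a periodic source over a memoryless erasure channel depends on whether the ratio of the source and channel rates is rational. Cyclic schedules for generate-at-will sources were studied in \cite{gamgam}. Reference \cite{wegener} recently showed that a constant blocklength can be suboptimal without feedback. For queue length and delay, Hajek \cite{hajek} and Altman, Gaujal and Hordijk \cite{agh} proved that evenly spread, or \emph{balanced}, sequences are optimal. Their method requires a multimodular cost, and we show that the AoI is not one. Balanced sequences and devil's staircases also occur in Aubry's theory of ground states \cite{aubry} and in observation scheduling for Kalman filters \cite{dance}.

We are not aware of an earlier solution of the slotted FCFS problem, even for a memoryless channel. For the on-off GE channel analyzed in \cite{guan}, our contributions are as follows.
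\begin{itemize}
\item Balanced arrivals minimize the average AoI among all open-loop schedules, at every rate below capacity (Theorem~\ref{thm:opt}). The proof combines the reversed hazard rate order \cite{shaked} with a summation by parts in the spirit of the interval dominance order of Quah and Strulovici \cite{quah}.
\item The minimum AoI and the optimal rate are characterized exactly (Lemmas~\ref{lem:formula} and~\ref{lem:rate}). Over the symmetric channel, the optimal spacing locks onto every rational value above its memoryless value as the memory varies, and at uncountably many values of the memory no repeating pattern is optimal (Theorem~\ref{thm:stair}).
\end{itemize}

\section{System Model}
We use the channel $GE(p,r)$ of \cite{guan}, with $0<p,r<1$. Its state is a stationary Markov chain that moves from good to bad with probability $p$ and from bad to good with probability $r$. The memory is $\eta=1-p-r$, and the channel is \emph{symmetric} if $p=r$. Packets join an infinite FCFS buffer at the beginning of a slot. The oldest packet is delivered at the end of the slot if the state is good, and stays in the buffer otherwise.

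The distances between consecutive good slots are independent copies of a random variable $M$ with
\begin{align}
G(m)=\PP(M\le m)=1-p(1-r)^{m-1}\quad(m\ge1),\qquad \mu=\E[M]=1+\frac pr .\label{eq:G}
\end{align}
The capacity is $1/\mu$. The function $G$ is concave, hence log-concave, on the positive integers. Let $M_j$, $j\in\mathbb Z$, be independent copies of $M$, and put $S_k=M_0+\dots+M_{k-1}$, with $S_0=0$.

An open-loop \emph{schedule} $t$ is a fixed sequence of generation slots $1\le t_1\le t_2\le\cdots$ tending to infinity. It has \emph{rate} $\lambda$ if $n/t_n\to\lambda$. Put $t_0=0$, and let $d_n$ be the slot in which packet $n$ is delivered. The AoI at the beginning of slot $x$ is $\Delta_x=x-t_n$, where $n$ is the last packet with $d_n<x$, or $n=0$ if there is none. The average AoI is
\begin{align}
\bar\Delta(t)=\limsup_{\tau\to\infty}\frac1\tau\sum_{x=1}^{\tau}\E[\Delta_x].
\end{align}
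If the schedule is drawn at random independently of the channel, as with Bernoulli arrivals, our lower bounds apply to each realization.

The \emph{balanced schedule} of rate $\lambda\in(0,1/\mu)$ is
\begin{align}
b_n=\lfloor n\kappa\rfloor,\qquad \kappa=1/\lambda .
\end{align}
We call $\kappa$ its \emph{spacing}, and use the notation $b_n$ for all $n\in\mathbb Z$. An integer spacing gives periodic arrivals, and $\kappa=10/3$ repeats the gaps $3,3,4$. An irrational spacing gives a Sturmian sequence of gaps, which is not periodic.

\section{The AoI with Balanced Arrival Model}
In this section, we express the AoI of any schedule through a queue with independent service times, and evaluate it for balanced arrivals. In this auxiliary queue, packet $n$ has service time $M_n$ and begins service at
\begin{align}
B_n=\max\{t_n,\,B_{n-1}+M_{n-1}\}=\max_{j\le n}\,(t_j+M_j+\dots+M_{n-1}).\label{eq:B}
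\end{align}
The queue may start empty, in which case $j\ge1$ in \eqref{eq:B}. It may also be given a \emph{past}, which is a nondecreasing integer sequence $(t_j)_{j\le0}$ with $\E[B_0]<\infty$. For example, $(b_j)_{j\le 0}$ is a past because $\kappa>\mu$. Let $n(s)=\min\{n\ge1:t_n\ge s\}$.

\begin{lemma}\label{lem:red}
For every schedule over $GE(p,r)$,
\begin{align}
\bar\Delta(t)=\Delta_c+\limsup_{\tau\to\infty}\frac1\tau\sum_{s=1}^{\tau}\big(\E[B_{n(s)}]-s+1\big),\qquad \Delta_c=\frac{p}{r(p+r)},\label{eq:red}
\end{align}
whether the auxiliary queue starts empty or has a past with $t_0=0$.
\end{lemma}
\emph{Proof:} See Appendix~\ref{app}.\QEDA

For $\kappa>\mu$, the random walk $S_k-k\kappa$, $k\ge0$, has negative drift. Let $J$ and $J'$ be the first and the last index at which it attains its maximum. Define
\[
N=\min\{k\ge1:S_k\le k\kappa\},\qquad N'=\min\{k\ge1:S_k<k\kappa\},\qquad \pi=\PP(S_k<k\kappa\text{ for all }k\ge1).
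\]
By the Chernoff bound, $J,J',N,N'$ have exponential tails, locally uniformly in $(p,r,\kappa)$. Reversing the first $k$ steps gives
\begin{align}
\PP(J=k)=\PP(J=0)\,\PP(N>k),\qquad \PP(J'=k)=\pi\,\PP(N'>k).\label{eq:J}
\end{align}
In particular, $\PP(J=0)=1/\E[N]$ and $\pi=1/\E[N']>0$.

\begin{lemma}\label{lem:formula}
Let $V_k=\{k\kappa\}(1-\{k\kappa\})$, where $\{\cdot\}$ is the fractional part. For the balanced schedule of rate $\lambda=1/\kappa<1/\mu$, the upper limit in \eqref{eq:red} is a limit, and the average AoI is
\begin{align}
\bar\Delta_b(\lambda)=\frac{p}{r(p+r)}+\frac{\kappa+1}{2}+\sum_{k\ge1}\frac{\E(S_k-k\kappa)^+}{k}+\frac{\E[V_{J-1}-V_J]}{2\kappa}.\label{eq:formula}
\end{align}
\end{lemma}
\emph{Proof:} Use the past $(b_j)_{j\le0}$. With $\phi=\{n\kappa\}$, we have $b_n-b_{n-k}=T_k$, where $T_k=\lceil k\kappa-\phi\rceil$. Hence $B_n-b_n$ is distributed as
\[
\max_{k\ge0}(S_k-T_k)=\max_{k\ge0}\lfloor S_k-k\kappa+\phi\rfloor=S_J-T_J .
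\]
The $T_1$ slots with $n(s)=n$ contribute to the sum in \eqref{eq:red} the expectation of
\begin{align}
T_1(T_1+1)/2+T_1\max_{k\ge0}(S_k-T_k).\label{eq:area}
\end{align}
Averaging over $n$ amounts to taking $\phi$ uniform on $[0,1)$. For irrational $\kappa$ this is equidistribution. For $\kappa$ with reduced denominator $q$, it holds because every $T_k$ is constant on each interval $[i/q,(i+1)/q)$.

For uniform $\phi$, the variable $T_k$ has mean $k\kappa$ and variance $V_k$, and $T_k-T_1$ has variance $V_{k-1}$. Thus $\mathrm{Cov}(T_1,T_k)=(V_1+V_k-V_{k-1})/2$, and the $\phi$-average of \eqref{eq:area}, divided by $\kappa$, is
\begin{align}
f(\lambda)=\frac{\kappa+1}{2}+(S_J-J\kappa)+\frac{V_{J-1}-V_J}{2\kappa}.\label{eq:f}
\end{align}
Now take expectations and use Spitzer's formula $\E\max_{k\ge0}(S_k-k\kappa)=\sum_{k\ge1}\E(S_k-k\kappa)^+/k$ \cite{spitzer}.\QEDA

For an integer spacing, the last term of \eqref{eq:formula} vanishes. The first two terms are then the AoI found in \cite{guan} for the preemptive policy, so the series is the cost of FCFS. In general the last term is bounded, and $\bar\Delta_b(\lambda)\to\infty$ at both ends of $(0,1/\mu)$.

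\section{Optimality of Balanced Arrivals}
Our main result is the following.

\begin{theorem}\label{thm:opt}
Consider the FCFS queue over $GE(p,r)$ with $0<p,r<1$. Every open-loop schedule $t$ of rate $\lambda\in(0,1/\mu)$ satisfies $\bar\Delta(t)\ge\bar\Delta_b(\lambda)$. The function $\bar\Delta_b$ is convex, and every open-loop schedule, with or without a rate, satisfies $\bar\Delta(t)\ge\min_\lambda\bar\Delta_b(\lambda)$.
\end{theorem}

Multimodularity in the gaps would require the sum $\sum_n(t_n-t_{n-1})\E[B_n]$, which appears in \eqref{eq:red}, to have nonpositive mixed differences in the arrival times. This fails. Start empty, and take $t_1\in\{1,2\}$, $t_2=3$, $t_3\in\{5,6\}$ and $t_4\to\infty$. The mixed difference in $t_1,t_3$ tends to
\[
3\,\PP(M_1\ge2,\,M_1+M_2\ge5)-2\,\PP(M_1\ge2,\,M_1+M_2\ge4),
\]
which approaches $p>0$ as $r\to0$. We will instead prove the submodular inequality only for pairs of \emph{optimal} sequences in a discounted problem.

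\subsection{A discounted problem}
In this section, a \emph{sequence} $t=(t_n)_{n\in\mathbb Z}$ consists of a past, with any value of $t_0$, and an integer \emph{continuation} $t_0\le t_1\le\cdots$ tending to infinity. Sequences are compared coordinatewise. The expected idle time of the auxiliary server between packets $0$ and $n$ is
\begin{align}
I_n=\E[B_n-B_0]-n\mu=\E\max_{0\le j\le n}(t_j-B_0-S_j)^+ .\label{eq:I}
\end{align}
For $0<z<1$ and $\theta>0$, define the cost
\begin{align}
H(t)=\sum_{s>t_0}z^s\big(I_{n(s)}+\theta\,n(s)\big)=\frac{z}{1-z}\sum_{n\ge1}z^{t_{n-1}}(I_n-I_{n-1}+\theta).\label{eq:H}
\end{align}
A sequence is \emph{optimal} if it minimizes $H$ among the sequences with the same past. Let $A(a)$ be the set of values of $t_1$ over the optimal sequences with past $a$. We record three facts.

First, $H(t+1)=zH(t)$, so $A(a+1)=A(a)+1$.

Second, $I_n-I_{n-1}=\E(t_n-B_{n-1}-M_{n-1})^+$. Hence the terms $n\ge2$ on the right of \eqref{eq:H} add up to the cost of the re-indexed sequence $(t_{n+1})_n$. An optimal first arrival followed by an optimal continuation of the extended past is therefore optimal.

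Third, fix the past and let $\theta$ stay in a compact subset of $(0,\infty)$. Since $I_n-I_{n-1}\ge t_n-\E[B_{n-1}]-\mu$, a bound on $H$ bounds $t_1,t_2,\dots$ successively. It also bounds $\sum_{n\ge0} z^{t_n}$. A diagonal argument and Fatou's lemma now show that optimal sequences exist. They also show that, if $\theta_i\to\theta>0$, optimal sequences for $\theta_i$ have a subsequence converging coordinatewise to an optimal sequence for $\theta$.

\subsection{Monotonicity of the optimal arrival time}
The next lemma is a discrete form of a known closure property of the reversed hazard rate order \cite[Sec.~1.B]{shaked}. It is where the log-concavity of $G$ enters.

\begin{lemma}\label{lem:rh}
Let $t\le t'$, where both have a past or both start empty at the same index. Let $F$ and $F'$ be the distribution functions of $B_k$ under $t$ and $t'$. Then $F'\le F$, and
\begin{align}
F'(x)F(y)\le F'(y)F(x)\qquad\text{for all integers }x\le y.\label{eq:rh}
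\end{align}
\end{lemma}
\emph{Proof:} The first claim follows from \eqref{eq:B}. For the second, we may assume an empty start, since an infinite past is a limit of finite ones. Inequality \eqref{eq:rh} holds for the first packet. It is preserved when $F$ and $F'$ are multiplied by $\mathbf 1\{x\ge t_k\}$ and $\mathbf 1\{x\ge t'_k\}$, respectively. By \eqref{eq:B}, it remains to show that it passes from $B,B'$ to $B+M,B'+M$, with $M$ independent.

Fix $x\le y$ and put $g(u)=G(y-u)$. By log-concavity, $G(x-u)=\psi(u)g(u)$, where $\psi$ is nonnegative, nonincreasing and eventually zero. We must show
\[
\E[\psi(B')g(B')]\,\E[g(B)]\le\E[\psi(B)g(B)]\,\E[g(B')].
\]
By linearity, take $\psi(u)=\mathbf 1\{u\le m\}$. If $F(m)=0$, the left side is zero. Otherwise put $\rho=F'(m)/F(m)$, so that $F'\le\rho F$ below $m$ and $F'\ge\rho F$ above $m$. Let
\[
P=\E[g(B);B\le m]=\E F(\min\{y-M,m\}),\qquad Q=\E[g(B);B>m]=\E\big(F(y-M)-F(m)\big)^+,
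\]
and define $P',Q'$ likewise. Then $P'\le\rho P$ and $Q'\ge\rho Q$. Hence $P'(P+Q)\le P(P'+Q')$, as required.\QEDA

Write $v|_ku$ for the sequence that equals $v$ up to index $k$ and equals $u$ afterwards. Call $u$ \emph{delay-proof after $k$} if $H(u)<\infty$ and $H(w)\ge H(u)$ for every $w\ge u$ that agrees with $u$ up to index $k$. Optimal sequences are delay-proof after every $k\ge0$. The key step is that this property survives when the earlier packets are advanced.

\begin{lemma}\label{lem:key}
Let $u$ be delay-proof after $k\ge0$, let $w\ge u$ agree with $u$ up to index $k$, and let $v\le u$. Then $H(v|_ku)<\infty$ and
\begin{align}
H(v|_kw)-H(v|_ku)\ \ge\ H(w)-H(u)\ \ge\ 0.\label{eq:key}
\end{align}
In particular, $v|_ku$ is delay-proof after $k$.
\end{lemma}
\emph{Proof:} Passing from $u$ to $v|_ku$ increases no $B_n$ and leaves $n(s)$ unchanged for large $s$. This gives $H(v|_ku)<\infty$.

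\emph{One push.} Consider a sequence $t$ of finite cost and an index $j\ge1$. Put $x=t_j$ and $h=n(x+1)$. A \emph{push} of packet $j$ moves the packets $j,\dots,h-1$ from slot $x$ to slot $x+1$. Let $F$ be the distribution function of $B_j$ before the push.

The service starting times change only on the event $\{B_j=x\}$, which has probability $F(x)$ and is independent of $M_j,M_{j+1},\dots$. Thus $I_n$ is unchanged for $n<j$. For $n\ge j$ it increases by $F(x)e_n$, where $e_n\in[0,1]$ depends only on $t_j,t_{j+1},\dots$. The index $n(s)$ changes only at $s=x+1$, from $h$ to $j$. After the push,
\[
I_h-I_j=\E\big(t_h-\max\{B_j,x+1\}-M_j-\dots-M_{h-1}\big)^+=\sum_{y>x}\alpha_yF(y),
\]
where $\alpha_y=\PP(M_j+\dots+M_{h-1}<t_h-y)$. The push therefore changes $H$ by
\begin{align}
\delta=\beta F(x)-z^{x+1}\Big(\sum_{y>x}\alpha_yF(y)+\theta(h-j)\Big),\qquad \beta=\sum_{s>t_{j-1}}z^se_{n(s)},\label{eq:push}
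\end{align}
with $n(s)$ taken before the push. The packets before $j$ enter \eqref{eq:push} only through $F$ and $\beta$, and advancing them cannot decrease $\beta$.

\emph{A sweep of pushes.} Transform $u$ into $w$ by pushing packet $k+1$ until it reaches $w_{k+1}$, then packet $k+2$ until it reaches $w_{k+2}$, and so on. All intermediate sequences lie between $u$ and $w$. The same pushes transform $v|_ku$ into $v|_kw$. For the $i$th push, made from slot $x_i$, write $\delta_i',F_i'$ for the quantities in the first sweep and $\delta_i,F_i$ for those in the second.

Let $\rho_i\in[0,1]$ be the largest number such that $F_i'\ge\rho_iF_i$ everywhere. Both functions vanish below $x_i$, so Lemma~\ref{lem:rh} gives $F_i'(x_i)=\rho_iF_i(x_i)$. Since $\theta>0$ and $\rho_i\le1$, a termwise comparison in \eqref{eq:push} yields
\begin{align}
\delta_i'\le\rho_i\delta_i.\label{eq:ido}
\end{align}
The functions $F_{i+1}$ and $F'_{i+1}$ arise from $F_i$ and $F_i'$ by the same multiplications by indicators and convolutions with the law of $M$. These operations are linear and positive, so $\rho_{i+1}\ge\rho_i$.

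Because $u$ is delay-proof, all partial sums $\delta'_1+\dots+\delta'_m$ are nonnegative. In particular, $\delta_1'\ge0$ forces $F_1'(x_1)>0$, so $\rho_1>0$. The weights $1/\rho_i-1$ are thus finite, nonnegative and nonincreasing. By \eqref{eq:ido} and summation by parts,
\begin{align}
\sum_{i\le m}(\delta_i-\delta_i')\ \ge\ \sum_{i\le m}\Big(\frac1{\rho_i}-1\Big)\delta_i'\ \ge\ 0\qquad\text{for every }m.\label{eq:abel}
\end{align}

\emph{The limit.} Stop the first sweep when packet $j$ has reached $w_j$. In the first sum in \eqref{eq:H}, the terms with $s\le w_j$ now equal those of $H(w)$. For $s>w_j$, the index $n(s)$ is the same as for $u$. By \eqref{eq:I}, $I_{n(s)}$ exceeds its value for $u$ by at most $w_j-u_0\le s-u_0$. The sum of these remaining terms tends to zero as $j\to\infty$, so the cost tends to $H(w)$. In the same way, the cost in the second sweep tends to $H(v|_kw)$. Thus \eqref{eq:abel} gives \eqref{eq:key}.\QEDA

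\begin{lemma}\label{lem:mono}
Let $a\le a'$ be pasts, $x\in A(a)$ and $x'\in A(a')$. Then $\min\{x,x'\}\in A(a)$ and $\max\{x,x'\}\in A(a')$.
\end{lemma}
\emph{Proof:} Let $u,u'$ be optimal sequences with these pasts and first arrivals. Let $L$ and $U$ be their coordinatewise minimum and maximum, which have the pasts $a$ and $a'$. It suffices to show
\begin{align}
H(L)+H(U)\le H(u)+H(u'),\label{eq:sub}
\end{align}
because then $L$ and $U$ are optimal. For $k\ge0$ put
\[
\Xi_k=H(L|_ku)+H(L|_ku')-H(L|_kU).
\]
The three sequences here have the same past, and the third is the maximum of the first two. Its index $n(s)$ is the smaller of their indices, and by \eqref{eq:I} its $I_n$ is at most the sum of theirs. Since $I_n$ is nondecreasing in $n$, every slot $s$ contributes a nonnegative amount to $\Xi_k$. For $s\le L_k$, this amount is the corresponding term of $H(L)$. The first two costs are finite by Lemma~\ref{lem:key}. Hence $\Xi_k$ is finite and $\liminf_k\Xi_k\ge H(L)$.

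Next let $k\ge1$, and suppose $u_k\ge u_k'$; the other case is symmetric. Then $L|_ku'=L|_{k-1}u'$. By Lemma~\ref{lem:key}, $L|_{k-1}u$ is delay-proof after $k-1$, and hence after $k$. It agrees with $L|_{k-1}U$ up to index $k$. A second use of Lemma~\ref{lem:key}, with $v=L$, gives
\[
H(L|_kU)-H(L|_ku)\ge H(L|_{k-1}U)-H(L|_{k-1}u),
\]
that is, $\Xi_k\le\Xi_{k-1}$. Finally, $L|_0u=u$, and Lemma~\ref{lem:key} applied to $u'\le U$ gives $\Xi_0\le H(u)+H(u')-H(U)$. This proves \eqref{eq:sub}.\QEDA

\subsection{From monotonicity to balance}
\begin{lemma}\label{lem:disc}
For every $\kappa>\mu$ and $0<z<1$, there is a $\theta>0$ for which $(b_n)_{n\in\mathbb Z}$ is optimal.
\end{lemma}
\emph{Proof:} Consider the past $a_n=b_{n-1}$, $n\le0$. Its last arrival is $a_0=\lfloor-\kappa\rfloor\le-2$.

The continuation $t_n=a_0+n$ has no idle time, so its cost is $O(\theta)$. Every continuation with $t_1\ge0$ has $I_1\ge\PP(B_0+M_0\le-1)=\pi>0$. Thus all elements of $A(a)$ are negative for small $\theta$.

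For large $\theta$, choose an integer $m\ge1$ with $z^m/(1-z^m)<1/z$. For $t_n=nm$, the last sum in \eqref{eq:H} equals $\theta(z^{a_0}+z^m/(1-z^m))+O(1)$. For any continuation with $t_1\le-1$, it is at least $\theta(z^{a_0}+1/z)$. Thus all elements of $A(a)$ are nonnegative for large $\theta$.

The set of $\theta$ for which $A(a)$ has a negative element is closed in $(0,\infty)$, by the third fact above. So is the set for which it has a nonnegative element. These two nonempty sets cover $(0,\infty)$, so they intersect. Fix a $\theta$ in both.

If $x<y$ lie in $A(a)$, then $x+1\in A(a+1)$, and Lemma~\ref{lem:mono} gives $x+1\in A(a)$. Hence $A(a)$ is an interval of integers, and it contains $-1$ and $0$. Therefore $0$ lies in both $A(a)$ and $A(a+1)$. Two more applications of Lemma~\ref{lem:mono} show that
\[
0\in A(a')\qquad\text{whenever }a\le a'\le a+1 .
\]
For every $j\ge1$, the past $a'_n=b_{n-1+j}-b_j$ lies in this range, because $\lfloor x+y\rfloor-\lfloor y\rfloor\in\{\lfloor x\rfloor,\lfloor x\rfloor+1\}$. So $b_j$ is an optimal next arrival after $(b_n)_{n<j}$. By the second fact, for every $j$ some optimal continuation of $(b_n)_{n\le0}$ begins with $b_1,\dots,b_j$. Letting $j\to\infty$ and using Fatou's lemma completes the proof.\QEDA

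\emph{Proof of Theorem~\ref{thm:opt}:} Fix $\lambda=1/\kappa\in(0,1/\mu)$, and give every schedule the past $(b_n)_{n\le0}$. For a schedule $t$ with $\bar\Delta(t)<\infty$, define
\[
C_z(t)=(1-z)\sum_{s\ge1}z^s\big(\E[B_{n(s)}]-s+1\big),\qquad \lambda_z(t)=\frac{(1-z)^2}{z}\sum_{s\ge1}z^sn(s).
\]
Let $z\to1$. By Lemma~\ref{lem:red} and the Abelian theorem, $\limsup C_z(t)\le\bar\Delta(t)-\Delta_c$, and $\lambda_z(t)$ tends to the rate of $t$ if there is one. Since $\mu n\le\E[B_n]$, all limit points of $\lambda_z(t)$ lie in $[0,1/\mu]$. For the balanced schedule of any rate $\lambda'\in(0,1/\mu)$, we have $C_z\to\bar\Delta_b(\lambda')-\Delta_c$. This follows from Lemma~\ref{lem:formula}, because the effect of the past on $\E[B_n]$ tends to zero (Appendix~\ref{app}).

Take $\theta$ from Lemma~\ref{lem:disc} and put $\Lambda_z=(\theta-\mu)z/(1-z)$. By \eqref{eq:I}, $(1-z)H$ equals $C_z+\Lambda_z\lambda_z$ plus a term that does not depend on the continuation. Hence
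\begin{align}
C_z(b)+\Lambda_z\lambda_z(b)\le C_z(t)+\Lambda_z\lambda_z(t).\label{eq:lag}
\end{align}
Applying \eqref{eq:lag} to one balanced schedule of higher rate and one of lower rate shows that $\Lambda_z$ stays bounded as $z\to1$. Let $\ell$ be a limit point of $\lambda_z(t)$, and note that $\lambda_z(t)$ does not depend on $\lambda$. Along a suitable sequence of values of $z$, we obtain a finite $\Lambda$ such that
\begin{align}
\bar\Delta_b(\lambda)\le\bar\Delta(t)+\Lambda(\ell-\lambda),\qquad \bar\Delta_b(\lambda)\le\bar\Delta_b(\lambda')+\Lambda(\lambda'-\lambda)\quad\text{for all }\lambda'.\label{eq:support}
\end{align}
The second inequality gives a supporting line at every $\lambda$, so $\bar\Delta_b$ is convex. Whenever $\lambda$ lies between $\lambda'$ and $\ell$, \eqref{eq:support} gives $\bar\Delta_b(\lambda)\le\max\{\bar\Delta(t),\bar\Delta_b(\lambda')\}$. Since $\bar\Delta_b$ diverges at both endpoints, $\ell$ must lie in $(0,1/\mu)$. Choosing $\lambda=\ell$ yields $\bar\Delta(t)\ge\bar\Delta_b(\ell)$, which proves both lower bounds.\QEDA

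The proof applies unchanged whenever the good slots form a stationary renewal process whose gap $M$ is nonconstant, has an exponential moment and has a log-concave distribution function. Example~\ref{ex:counter} shows that the last assumption cannot simply be dropped.

\section{The Optimal Rate and the Channel Memory}
In this section, we minimize \eqref{eq:formula} over the rate and follow the minimizer as the memory varies.

\subsection{General GE channel}
Put $c_k=b_k(b_k+1)/2$. Both $c_k$ and $N$ depend on $\kappa$.

\begin{lemma}\label{lem:rate}
For $GE(p,r)$ with $0<p,r<1$, the function $\bar\Delta_b$ is strictly convex on $(0,1/\mu)$. It is differentiable at every irrational rate and has a corner at every rational rate. Its unique minimizer is $1/\kappa^*$, where
\begin{align}
\kappa^*=\min\{\kappa>\mu:\ \E[c_{N-1}]\le c_1\}.\label{eq:kstar}
\end{align}
\end{lemma}
\emph{Proof:} Substituting $V_k=(k\kappa-b_k)(b_k+1-k\kappa)$ into \eqref{eq:f} gives
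\begin{align}
f(\lambda)=S_J+(J-1)b_{J-1}-Jb_J+\lambda(c_J-c_{J-1}).\label{eq:affine}
\end{align}
For almost every sample path, $f$ is continuous, being obtained from the $\phi$-average of \eqref{eq:area}. By \eqref{eq:affine} it is piecewise affine. Its slopes are $O(1+J^2)$ on compact sets, and $J$ is nonincreasing in $\kappa$, so one-sided derivatives may be taken under the expectation.

A slight increase of $\kappa$ leaves $J$ and $c_0,\dots,c_J$ unchanged and turns $c_{-1}$ into $c_1$. A slight decrease replaces $J$ by $J'$ and leaves $c_{-1},c_0$ unchanged. It lowers $c_k$ by $k\kappa$ for those $k\ge1$ with $k\kappa\in\mathbb Z$. With \eqref{eq:J}, the left and right derivatives of $\bar\Delta_b$ at $\lambda=1/\kappa$ are therefore
\begin{align}
D_-&=\E[c_J-c_{|J-1|}]=\frac{\E[c_{N-1}]-c_1}{\E[N]},\label{eq:Dm}\\
D_+&=\E[c_{J'}-c_{J'-1}]-\kappa\sum_{k\ge1,\ k\kappa\in\mathbb Z}k\big[\PP(J'=k)-\PP(J'=k+1)\big].\label{eq:Dp}
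\end{align}
For irrational $\kappa$ we have $J'=J$ and $c_{-1}=c_1$, so $D_-=D_+$.

Let $\kappa$ be rational and $K=\lfloor\kappa\rfloor$. Since $(J'-J)\kappa=S_{J'}-S_J$ is an integer,
\begin{align}
(c_{J'}-c_{J'-1})-(c_J-c_{J-1})=\kappa(J'-J)(b_J-b_{J-1})\ge\kappa K(J'-J).\label{eq:gain}
\end{align}
To bound the sum in \eqref{eq:Dp}, fix $k\ge1$ with $k\kappa\in\mathbb Z$, and put $\nu(v)=\PP(N'>k,\ S_k=k\kappa+v)$. We claim that
\begin{align}
\nu(v)\,G(K-v)\le\nu(0)\qquad(0\le v<K).\label{eq:nu}
\end{align}
Feed an empty auxiliary queue with packets at $t_i=\lceil i\kappa\rceil$, $0\le i\le k$, and let $F(v)=\PP(B_k-t_k\le v)$. Define $F'$ in the same way with $t_0$ delayed by one slot, and $F''$ with the later arrival times $t_k-(k-i)K$. Delaying $t_0$ raises $B_k$ by one exactly when $N'>k$, and in that case $B_k=S_k$. Hence $F-F'=\nu$. All of $F(v)$ and $F''(v)$, $v\ge0$, are at least $G(1)^k>0$, so two uses of Lemma~\ref{lem:rh} give
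\[
\nu(v)\le\nu(0)\frac{F(v)}{F(0)}\le\nu(0)\frac{F''(v)}{F''(0)} .
\]
With constant gaps $K$ and an empty start, the waiting times increase stochastically with the packet index. The probability that packet $k+1$ does not wait is thus at most $F''(0)$. It is also at least $F''(v)G(K-v)$. This proves \eqref{eq:nu}.

By \eqref{eq:J} and \eqref{eq:nu},
\[
\PP(J'=k)-\PP(J'=k+1)=\pi\sum_{v\ge0}\nu(v)\,\PP(M<\kappa-v)\le K\pi\nu(0)=K\,\PP(J=0,J'=k),
\]
where the last equality comes from reversing the first $k$ steps. Combining this with \eqref{eq:Dm}--\eqref{eq:gain} and $c_{-1}\le c_1$, we get
\[
D_+-D_-\ge\kappa K\,\E[J'-J;\ J\ge1].
\]
The right side is positive. Indeed, let $q$ be the denominator of $\kappa$. With positive probability, $M_0>\kappa$, $M_1=\dots=M_{q-1}=1$, $M_q=q\kappa-q+1$, and the walk afterwards stays below the level it has then reached. On this event $J=1$ and $J'=q+1$.

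A convex function with a dense set of corners is strictly convex. Finally, $D_-\le0$ exactly when $\lambda$ does not exceed the minimizer, which is \eqref{eq:kstar}.\QEDA

By \eqref{eq:G}, raising $p$ or lowering $r$ makes $M$, and hence $N$, stochastically larger. Criterion \eqref{eq:kstar} therefore shows that $\kappa^*$ is nondecreasing in $p$ and nonincreasing in $r$.

\subsection{Symmetric GE channel}
Now let $p=r=(1-\eta)/2$, so that $\mu=2$ and only the memory varies.

\begin{theorem}\label{thm:stair}
Over the symmetric GE channel with memory $\eta\in[0,1)$, the optimal spacing $\kappa^*(\eta)$ has the following properties.
\begin{enumerate}
\item It is continuous, and it tends to infinity as $\eta\to1$.
\item It takes every rational value above $\kappa^*(0)$ on an interval of positive length.
\item It is irrational on an uncountable set of Hausdorff dimension zero. For $\eta$ in this set, no schedule with eventually periodic gaps minimizes the average AoI.
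\end{enumerate}
\end{theorem}
\emph{Proof:} Fix $\kappa>2$. The probabilities $\PP(N>k)$ and $\PP(N'>k)$ are polynomials in $\eta$ and decay exponentially in $k$, locally uniformly. By \eqref{eq:J}, $D_-$ and $D_+$ are continuous in $\eta$. Both are positive if $\kappa<\kappa^*$, and both are negative if $\kappa>\kappa^*$. These signs persist under small changes of $\eta$, so $\kappa^*$ is continuous.

Moreover, $N\kappa\ge S_N\ge M_0$, so $b_{N-1}\ge M_0-\kappa-1$. By \eqref{eq:G}, the second moment of $(M-\kappa-1)^+$ grows like $2/r$ as $p=r\to0$. Hence
\begin{align}
\Psi(\kappa,\eta):=\E[c_{N-1}]-c_1=\sum_{k\ge1}(c_k-c_{k-1})\PP(N>k)-c_1\ \to\ \infty\qquad(\eta\to1),\label{eq:Psi}
\end{align}
which proves 1).

Let $\kappa>\kappa^*(0)$ be rational. The sum $D_-+D_+$ is negative at $\eta=0$ and positive near $\eta=1$, so it vanishes somewhere. At that point $D_-<0<D_+$ by Lemma~\ref{lem:rate}. These inequalities hold on a neighborhood, where $\kappa^*=\kappa$. This proves 2).

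Let $\mathcal E$ be the set where $\kappa^*$ is irrational. It is uncountable by 1). A schedule with eventually periodic gaps has a rational rate. If its AoI is finite, the proof of Theorem~\ref{thm:opt} places that rate in $(0,1/\mu)$. For $\eta\in\mathcal E$, the schedule is then suboptimal by Theorem~\ref{thm:opt} and the uniqueness of the minimizer.

It remains to bound the dimension of $\mathcal E$ near a given $\eta_0\in\mathcal E$. Put $\kappa_0=\kappa^*(\eta_0)$. By Lemma~\ref{lem:rate}, $\Psi(\kappa^*(\eta),\eta)=0$ on $\mathcal E$. The event $\{N>k\}=\{S_i>b_i,\ 1\le i\le k\}$ is determined by the $b_k$ channel transitions that follow a good slot, each of probability $(1\pm\eta)/2$. For complex $\eta$ with $|1\pm\eta|\le(1+\epsilon)(1\pm\eta_0)$, the polynomial $\PP_\eta(N>k)$ therefore has modulus at most $(1+\epsilon)^{k\kappa}\,\PP_{\eta_0}(S_k>k\kappa)$. Taking $\epsilon$ small, we find a closed disc $\mathcal D$ around $\eta_0$, an interval $\mathcal K$ around $\kappa_0$ and $\gamma>0$ such that the terms $k>q$ in \eqref{eq:Psi} add up to $O(e^{-\gamma q})$, uniformly on $\mathcal K\times\mathcal D$.

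The same estimate at other real points shows that $\Psi(\kappa_0,\cdot)$ is analytic on $(-1,1)$. By \eqref{eq:Psi} it is not identically zero. Shrink $\mathcal D$ so that this function has no zero on the boundary, and let $m\ge1$ be the number of zeros inside. Since $\kappa_0$ is irrational, each $b_k$ is constant near $\kappa_0$. Thus $\Psi(\kappa,\cdot)\to\Psi(\kappa_0,\cdot)$ uniformly on $\mathcal D$ as $\kappa\to\kappa_0$. After shrinking $\mathcal K$, Rouch\'e's theorem gives exactly $m$ zeros $\zeta_i(\kappa)$ in $\mathcal D$ for each $\kappa\in\mathcal K$. The minimum modulus principle then gives
\[
|\Psi(\kappa,\eta)|\ge C\prod_{i=1}^m|\eta-\zeta_i(\kappa)|\qquad\text{on }\mathcal K\times\mathcal D,
\]
with a constant $C>0$.

The first $q$ terms in \eqref{eq:Psi} depend on $\kappa$ only through $(b_1,\dots,b_q)$, which takes $O(q^2)$ values on $\mathcal K$. Choose one representative $\kappa$ for each value. If $\eta\in\mathcal E$ is close to $\eta_0$, then $\kappa^*(\eta)\in\mathcal K$, and its representative satisfies $|\Psi(\kappa,\eta)|=O(e^{-\gamma q})$. So, for every $q$, a fixed neighborhood of $\eta_0$ in $\mathcal E$ is covered by $O(q^2)$ intervals of length $O(e^{-\gamma q/m})$. Its Hausdorff dimension is zero, and countably many such neighborhoods cover $\mathcal E$.\QEDA

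On the symmetric channel, the changes in $p$ and in $r$ move $\kappa^*$ in opposite directions. Theorem~\ref{thm:stair} does not assert that $\kappa^*$ is monotone in $\eta$.

\section{Numerical Examples}
The following examples can be checked by hand. For an integer spacing $K$, \eqref{eq:Dm} and \eqref{eq:Dp} reduce to
\[
D_-=K^2\big(\E[J]-\tfrac12\big)+K\big(\tfrac12-\PP(J=0)\big),\qquad D_+=K^2\big(\E[J']-\tfrac12\big)-K\big(\tfrac12-\pi\big).
\]
The one-sided derivatives in $\kappa$ of Spitzer's formula give $\E[J]=\sum_{k\ge1}\PP(S_k>kK)$ and $\E[J']=\sum_{k\ge1}\PP(S_k\ge kK)$.

\begin{example}
Let $p=r=1/2$, so that the channel has no memory. For $K=3$, we have $\PP(J=0)=3-\sqrt5<0.77$, the probability that an arrival finds the queue empty \cite[Example~1]{guan}. The first nine terms of $\E[J]=\sum_k\PP(\mathrm{Bin}(3k,\frac12)<k)$ add up to more than $0.6$. Hence $D_->0.09$. For $K=4$, the first five terms of $\E[J']=\sum_k\PP(\mathrm{Bin}(4k-1,\frac12)<k)$ add up to less than $0.25$. The Chernoff bound $\PP(S_k\ge4k)\le(16/27)^k$ limits the rest to $0.11$. Hence $D_+<-0.24$, and
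\[
3<\kappa^*(0)<4 .
\]
No integer period is optimal for this channel. By Theorem~\ref{thm:stair}, every rational spacing $\kappa\ge4$ is optimal on some interval of positive memory.
\end{example}

\begin{example}
The loss from an integer period can be large on a reliable link. Fix $r$ and let $p\to0$. The period $K=1$ exceeds the capacity, and every $K\ge2$ gives an AoI of at least $3/2$. For $1<\kappa<2$, \eqref{eq:formula} tends to $2-1/\kappa$, so the optimal AoI tends to $1$. In this limit, the best integer period is $50\%$ worse than the optimum.
\end{example}

\begin{example}\label{ex:counter}
Replace the GE channel by a renewal channel with $M=7$ with probability $\epsilon$ and $M=1$ otherwise. Its distribution function is not log-concave, but Lemma~\ref{lem:red} still holds with a different $\Delta_c$. If all gaps $X_n=t_n-t_{n-1}$ lie in $\{3,4\}$, then
\[
\E[B_n]-t_n=\epsilon\big[(7-X_n)+(8-X_n-X_{n-1})\big]+O(\epsilon^2).
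\]
The sum of $X_n(\E[B_n]-t_n)$ over four consecutive packets is $62\epsilon+O(\epsilon^2)$ for the balanced pattern $3,4,3,4$. It is $61\epsilon+O(\epsilon^2)$ for the pattern $3,3,4,4$. The other contributions to \eqref{eq:red} agree, so for small $\epsilon$ the balanced schedule is not optimal at rate $2/7$.
\end{example}

\section{Conclusion}
For a slotted FCFS queue over the on-off GE channel, balanced arrivals give the smallest average AoI among all open-loop schedules, at every rate below capacity. The best rate is determined by the criterion \eqref{eq:kstar}. Over the symmetric channel it locks onto rational values as the memory varies, and it is irrational on an uncountable set of dimension zero. Two questions are left open: whether the optimal spacing is monotone in the memory of the symmetric channel, and whether balanced arrivals remain optimal when both states erase packets with probabilities strictly between $0$ and $1$.

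\appendices
\section{Proof of the Reduction to Independent Service Times}\label{app}
Fix a slot $x$, and let $g_1>g_2>\cdots$ be the good slots not later than $x$. Under FCFS, $d_n\le x$ holds exactly when $g_{k+1}\ge t_{n-k}$ for all $0\le k<n$. The two-state chain is reversible. Hence $R=x-g_1$ and the distances $g_k-g_{k+1}$ are independent, the distances are distributed as $M$, and $\E[R]=\frac{p}{p+r}\cdot\frac1r=\Delta_c$. Comparing with \eqref{eq:B}, we see that $d_n$ is distributed as $R+B_n$, where $R$ is independent of $B_n$ and the auxiliary queue starts empty.

The age $\Delta_x$ is the number of slots $s\in[1,x]$ with $d_{n(s)}\ge x$. Therefore
\begin{align}
\sum_{x=1}^{\tau}\Delta_x=\sum_{s=1}^{\tau}\big(\min\{d_{n(s)},\tau\}-s+1\big),\label{eq:count}
\end{align}
which gives ``$\le$'' in \eqref{eq:red} for the empty start.

For the converse, assume $\bar\Delta(t)<\infty$ and fix $\epsilon>0$. Put $D=d_{n(\tau)}$ and $\tau'=\lceil(1+3\epsilon)\tau\rceil$. By \eqref{eq:count},
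\begin{align}
\sum_{s=1}^{\tau}(d_{n(s)}-s+1)\le\sum_{x=1}^{\tau'}\Delta_x+\tau(D-\tau')^+ .\label{eq:rev}
\end{align}
On the event $D>(1+\epsilon)\tau$, the sum on the right is at least $(\epsilon\tau)^2/2$, whereas its mean is $O(\tau)$. The probability of this event thus tends to zero. Since $D\ge n(\tau)$, we also have $n(\tau)=O(\tau)$.

Let $y_\tau$ be the value of $B_{n(\tau)}$ when every $M_j$ is replaced by $\mu$. Then
\[
|R+B_{n(\tau)}-y_\tau|\le Z:=R+\max_{1\le j\le n(\tau)}\Big|\sum_{i=j}^{n(\tau)-1}(M_i-\mu)\Big|,
\]
and $\E[Z^4]=O(\tau^2)$ by Doob's inequality. It follows that $y_\tau\le(1+2\epsilon)\tau$ for large $\tau$, and then
\[
\E(D-\tau')^+\le\E(Z-\epsilon\tau)^+\le\frac{\E[Z^4]}{(\epsilon\tau)^3}\to0 .
\]
Taking expectations in \eqref{eq:rev}, dividing by $\tau$, and letting $\tau\to\infty$ and then $\epsilon\to0$ gives ``$\ge$''.

Finally, attaching a past raises $B_n$ by
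\begin{align}
\Big(B_0-\max_{1\le j\le n}(t_j-S_j)\Big)^+.\label{eq:past}
\end{align}
If the upper limit in \eqref{eq:red} is infinite, it remains so. If it is finite, then $\E[B_n]-t_n$ is bounded along a subsequence for the empty start. Since $\E[B_n]\ge(n-1)\mu$, there is a constant $C$ with $t_n\ge n\mu-C$ for infinitely many $n$. By the central limit theorem, $\sup_j(t_j-S_j)=\infty$ with positive probability, and hence almost surely by Kolmogorov's zero-one law. The integrable variables \eqref{eq:past} therefore decrease to zero, and so do their means. The past does not affect \eqref{eq:red}.\QEDA

\end{document}
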